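# The Optimal Polynomial-Time Rate for Learning One-Hidden-Layer Neural Networks via Cross Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification when the labels come from a one-hidden-layer network of $K$ sigmoid neurons on $d$-dimensional Gaussian inputs, with no assumption on the rank or separation of the weights. With $n$ samples, minimizing the empirical cross entropy gives excess risk $\tilde O(d/n)$. We determine the best rate available in polynomial time. Let $m=\lfloor K/2\rfloor$, and let $R\in[1,\infty]$ bound the norms of the neurons. For every fixed $K\ge2$, we give a polynomial-time algorithm with excess cross entropy
$$\min\{R^{4m-1}/n,\ n^{-1/(4m)}\},$$
up to a factor polynomial in $d$ and $\log n$. We prove that, under the standard Learning with Errors assumption, no polynomial-time learner can improve either exponent. Thus two neurons already slow the rate from $1/n$ to $n^{-1/4}$. The same reduction rules out polynomial-time learning of sigmoid networks, ReLU classifiers and mixtures of linear classifiers as soon as the width is unbounded, however slowly it grows.

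## I. Introduction

One-hidden-layer networks with Gaussian inputs are the standard test case for understanding when a neural network can be learned efficiently. Recovery guarantees for them usually combine a moment-based initialization with a local analysis of the loss [1], [2].

Fu, Chi and Liang [1] carried out this program for classification. They showed that the empirical cross entropy of a sigmoid network is strongly convex near the ground truth, and that suitably initialized gradient descent estimates the weights at the rate $\sqrt{d\log n/n}$. Their analysis requires the neurons to be linearly independent. It also requires each neuron to have norm at most one, which limits saturation.

Neither condition is needed statistically for prediction: a global minimizer of the cross entropy has excess risk $\tilde O(d/n)$ for every network. The question is how much of this rate survives in polynomial time. Existing evidence of hardness for one hidden layer is of two kinds.

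* *Restricted algorithms.* Statistical query lower bounds apply to narrow networks [11]–[13], but only to one family of algorithms.
* *Wide networks.* Reductions from lattice problems apply to all efficient algorithms [16], [17], but need a width that grows with the dimension of the lattice.

In this paper we answer the question for every fixed width, with a reduction from lattice problems and a matching algorithm.

### A. Problem Formulation

We use the fully-connected model of [1]. Let $\phi(z)=1/(1+e^{-z})$ and $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$, where $K\ge2$ is fixed and $d\ge K$. We observe $n\ge3$ independent copies of $(x,y)$, with $x\sim\mathcal N(0,I_d)$, $y\in\{0,1\}$ and
$$\mathbb P(y=1\mid x)=H_{W^\star}(x),\qquad H_W(x)=\frac1K\sum_{k=1}^K\phi(w_k^\top x).\tag{1}$$
We assume only that $\|w_k^\star\|\le R$ for all $k$, where $R\in[1,\infty]$ may be infinite.

The weights need not be identifiable, because $\phi(z)+\phi(-z)=1$. We therefore measure a predictor $\hat H:\mathbb R^d\to[0,1]$ by its excess population cross entropy
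$$\mathcal E(\hat H)=\mathbb E\,\mathrm{kl}\big(H_{W^\star}(x)\,\|\,\hat H(x)\big),$$
where $\mathrm{kl}$ is the binary Kullback–Leibler divergence.

A learner is *efficient* if it runs in time polynomial in $n$ and $d$ and returns a predictor that can be evaluated in such time. The predictor need not be a network. As usual, real numbers are handled to polynomially many bits, and we omit the negligible rounding errors.

### B. Our Contributions

Write $m=\lfloor K/2\rfloor$.

* *An efficient algorithm for every network:* minimizing the cross entropy over a learned $K$-dimensional subspace gives excess risk $\min\{R^{4m-1}/n,\,n^{-1/(4m)}\}$, up to a factor polynomial in $d$ and $\log n$. The algorithm does not need to know $R$.
* *A matching lower bound:* under Learning with Errors (LWE), no efficient learner improves the exponent of $R$ or of $n$. For arbitrary output weights and squared error, both bounds hold with $m=K-1$.
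* *Hardness at any unbounded width:* under LWE, sigmoid networks, ReLU classifiers and uniform mixtures of linear classifiers of width at most $K(d)\to\infty$ cannot be learned in polynomial time.

To our knowledge, these are the first lower bounds from worst-case lattice assumptions for well-specified one-hidden-layer networks of constant width under Gaussian inputs.

The lower bound comes from cancellation. Two groups of $m$ nearly opposite saturated neurons can add up to a narrow wavelet with $2m-1$ vanishing moments. An LWE sample reveals a hidden projection of the input modulo a period, so it can be labeled by a periodic repetition of this wavelet. We draw a new random period for every sample. The vanishing moments then erase all the unwanted copies on average, and only the copy at the origin survives. A binary label carries nothing beyond its conditional mean, so the learner cannot see the randomization.

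The upper bound shows that no other arrangement of $K$ neurons hides more. The main difficulty is that neurons may nearly cancel at several scales at once.

The two bounds match in $n$ and $R$, but not in $d$. The power of $d$ in the upper bound depends only on $K$. It comes from a compactness argument, and we do not compute it.

### C. Related Work

On the algorithmic side, guarantees for (1) and for mixtures of linear classifiers assume linear independence [1], [3] or pairwise separation [4]. Such assumptions have been removed for ReLU regression [5], [6], where the running time in [6] is $(dK/\epsilon)^{O(K)}$. Positive combinations of ReLUs are now learnable in fully polynomial time [7], [8]. Our results show that positive combinations of sigmoids with binary labels are not, under LWE. Iterative subspace methods for general multi-index models appear in [9], [10]. The sharp exponents in [10] concern $d$, for a fixed link function and low-degree algorithms.

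On the hardness side, the closest works are [16], [17]. They start from continuous LWE [14], [15] and represent a periodic function with a network. In [17] this gives hardness of noisy ReLU regression at width $\omega(\sqrt{d\log d})$. Other cryptographic lower bounds under Gaussian inputs use more hidden layers [18], [19] or agnostic labels [20]. For mixtures of linear classifiers, [13] proves statistical query lower bounds.

Several of our tools are borrowed. The conversion of LWE samples to Gaussian inputs follows [15], and periodic labeling follows [16], [17], [20]. Localization by Gaussian reweighting appears in [23], and multiscale clustering of neurons in [5]. The determinant potential is standard for linear bandits [24]. Lemmas 4 and 5 use interpolation and compactness arguments familiar from finite mixtures [25], [26]. Proposition 1 is a standard likelihood argument [27].

### D. Paper Organization and Notations

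Section II states the upper and lower bounds. Section III describes the initialization, and Section IV concludes. All proofs are in the appendices.

Positive constants $c,C$ depend only on $K$ and may change between occurrences. We write $\psi=2\phi-1$, which is odd, and $F=2H_{W^\star}-1$, $\hat F=2\hat H-1$. Pinsker's inequality gives
$$\mathbb E(\hat F-F)^2\le2\,\mathcal E(\hat H).\tag{2}$$
The squared Hellinger distance is
$$\mathsf D(H,H')=\mathbb E\big[(\sqrt H-\sqrt{H'})^2+(\sqrt{1-H}-\sqrt{1-H'})^2\big].$$
It is jointly convex, its square root is a metric, and
$$\mathsf D(H,H')\le2\,\mathbb E|H-H'|,\qquad \mathsf D(H,H')\le\mathbb E\frac{(H-H')^2}{H'(1-H')}.\tag{3}$$
For a subspace $U$, the orthogonal projections onto $U$ and its complement are $P$ and $P^\perp$. The norm $\|f\|_{C^L(N)}$ is the supremum over $N$ of the absolute values of all derivatives of $f$ of order at most $L$.

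## II. Cross-Entropy Minimization and its Computational Limit

### A. Performance Guarantee

To keep the loss bounded, we use the clipped network $\bar H_W=\frac1n+(1-\frac2n)H_W$.

**Algorithm 1 (Cross-entropy minimization).**

1. Compute a $K$-dimensional subspace $U$ from the first half of the data, by Algorithm 2.
2. Let $\mathcal W$ be the set of matrices whose columns lie in a fixed $1/n$-net of the ball of radius $n$ in $U$.
3. Output $\hat H=\bar H_{\hat W}$, where $\hat W\in\mathcal W$ minimizes the empirical cross entropy of $\bar H_W$ on the second half of the data.

The last two steps have the following guarantee.

**Proposition 1 (Statistical rate).** *Run steps 2 and 3 with any fixed subspace $U\neq\{0\}$. Let $\mathsf D_U$ be the infimum of $\mathsf D(H_{W^\star},H_W)$ over all $W$ with columns in $U$. With probability at least $0.98$,*
$$\mathcal E(\hat H)\le C\log^2n\cdot\Big(\mathsf D_U+\frac{\dim U}{n}\Big).$$

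Taking $U=\mathbb R^d$ gives excess risk $Cd\log^2n/n$ for every network, in exponential time. Efficient learning is governed instead by the following quantity.

**Definition 1 (Key quantity).** With $m=\lfloor K/2\rfloor$, let
$$\rho(n,R)=\min\Big\{\frac{R^{4m-1}}{n},\ n^{-1/(4m)}\Big\}.$$

**Theorem 1 (Upper bound).** *There is an integer $J=J(K)$ such that Algorithm 1 runs in time polynomial in $n$ and $d$ and satisfies the following. For every $R\in[1,\infty]$ and every $W^\star$ with columns of norm at most $R$, with probability at least $0.97$,*
$$\mathcal E(\hat H)\le C\,d^{J+1}(\log n)^{4m+4}\,\rho(n,R).$$

Proposition 1 and Theorem 1 are proved in Appendix A.

### B. A Matching Lower Bound

We use LWE with a binary secret and a polynomial modulus.

**Assumption 1 (LWE).** For every constant $c_0$, there are a modulus $q$ with $d_0^{c_0}\le q\le\mathrm{poly}(d_0)$ and an error distribution on the integers in $[-d_0^2,d_0^2]$ with the following property. No polynomial-time algorithm distinguishes, with advantage $1/2$ for all large $d_0$, between

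* $d_0^{c_0}$ samples $(a,\ s^\top a+\xi \bmod q)$, where $a\in\mathbb Z_q^{d_0}$ is uniform, $\xi$ is an independent error, and the uniform secret $s\in\{\pm1\}^{d_0}$ is shared by all samples;
* the same number of uniform samples from $\mathbb Z_q^{d_0}\times\mathbb Z_q$.

Assumption 1 follows from ordinary LWE with polynomial modulus [22]. By [21], it therefore holds unless a polynomial-time quantum algorithm approximates the length of the shortest vector of every lattice within a polynomial factor.

**Theorem 2 (Lower bound).** *Suppose Assumption 1 holds. Fix positive rationals $c_1,c_2,\epsilon$, and let $n=\lceil d^{c_1}\rceil$ and $R=d^{c_2}$. No efficient learner achieves*
$$\mathcal E(\hat H)\le d^{-\epsilon}\rho(n,R)$$
*with probability $2/3$ for all large $d$ and all $W^\star$ with columns of norm at most $R$.*

The constants $c_1$ and $c_2$ can be arbitrarily large. Theorem 2 therefore excludes every efficient guarantee of the form $\mathrm{poly}(d)\,n^{-1/(4m)-\epsilon}$ or $\mathrm{poly}(d)\,R^{4m-1-\epsilon}/n$.

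For example, let $K$ be even and the weights unbounded. Up to factors polynomial in $d$ and $\log(1/\varepsilon)$, excess risk $\varepsilon$ costs $\varepsilon^{-1}$ samples with unlimited computation. In polynomial time it costs $\varepsilon^{-2K}$, and this exponent is optimal. The lower bound covers gradient descent with any efficient initialization and any polynomial overparameterization. The hard networks have parallel neurons of large norm, so they lie outside the hypotheses of [1].

### C. Other Network Models

The reduction also applies to other classifiers.

**Corollary 1.** *Suppose Assumption 1 holds, and fix $m\ge3$. Under Gaussian inputs, no efficient learner achieves excess cross entropy $d^{-2}$ with probability $2/3$ from $d^{m-1}$ samples for any of the following classes:*

*(a) networks (1) with $2m$ neurons of norm at most $d$;*

*(b) uniform mixtures of $2m$ linear classifiers $\mathrm{sign}(w_k^\top x)$;*

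*(c) ReLU classifiers $\mathbb P(y=1\mid x)=\phi\big(\sum_{k\le6m}a_k(w_k^\top x+b_k)_+\big)$ with parameters of size $O(d)$.*

*In particular, if $K(d)\to\infty$, then none of these models with width at most $K(d)$ can be learned to excess risk $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$.*

The exact rate can also be found for unknown output weights. This covers all mixtures of $K$ logistic regressions without intercepts.

**Theorem 3 (Arbitrary output weights).** *Suppose $\mathbb E[2y-1\mid x]=F(x)=\sum_{k\le K}a_k\psi(w_k^\top x)$, where the unknown $a_k$ satisfy $\sum_k|a_k|\le1$. For the loss $\mathbb E(\hat F-F)^2$, an efficient learner attains the bound of Theorem 1, and the lower bound of Theorem 2 holds, both with $m=K-1$.*

Theorem 2 and Corollary 1 are proved in Appendix B, and Theorem 3 in Appendix D.

## III. Initialization via Localized Moments

### A. Preliminary and Algorithm

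Low-order moments resolve nearby neurons poorly. Once a direction $e$ close to them is known, however, we can reweight the data toward the band $|e^\top x|\lesssim h$. This magnifies angles near $e$ by $1/h$.

For a unit vector $e$, a scale $h\in(0,1]$ and a polynomial $p$, let $B=I-(1-h)ee^\top$. Define the *probe*
$$g(e,h,p)=h^2\,\mathbb E\big[(\nabla F)(Bx)\,p(x)\big]=\frac{h^2}K\sum_kw_k^\star\,\mathbb E\big[\psi'(w_k^{\star\top}Bx)\,p(x)\big].\tag{4}$$
Every probe lies in the span of $W^\star$. With $\tilde x=B^{-1}x$, an unbiased estimate from one sample is
$$Z=(2y-1)\,hB^{-1}\big[\tilde x\,p(\tilde x)-\nabla p(\tilde x)\big]\,e^{(\|x\|^2-\|\tilde x\|^2)/2}.\tag{5}$$

For each subspace $U$, fix a $1/n$-net of its unit sphere. Call $(e,h)$ *admissible* for $U$ if $e$ belongs to this net and $h\in[1/(2n),1]$ is a power of two. Let $J=J(K)$ be the integer given by Lemma 5 in Appendix E.

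**Algorithm 2 (Initialization).** Split the data into $T=\lceil3K\log_2n\rceil$ equal batches. For $t=0,\dots,T-1$:

1. Let $U_t$ be the span of the top $K$ left singular vectors of $[\hat g_0,\dots,\hat g_{t-1}]$, completed arbitrarily if necessary.
2. From batch $t$, estimate $g(e,h,p)$ for every $(e,h)$ admissible for $U_t$ and every orthonormal Hermite polynomial $p$ of degree at most $J$. Use the coordinatewise median of means of (5), with $C\log n$ blocks.
3. Let $\hat g_t$ be the estimate farthest from $U_t$.

Output the $U_t$ for which $\mathrm{dist}(\hat g_t,U_t)$ is smallest.

### B. Performance Guarantee of Initialization

The subspace need not be close to every neuron. The next theorem shows that the neurons it misses contribute little to the network.

**Theorem 4.** *With probability at least $0.99$, the output $U$ of Algorithm 2 satisfies, for every $\Omega\in[1,n]$,*
$$\mathsf D_U\le C\Big(\frac{d^{J+1}\log^3n}{n}\,\Omega^{4m-1}+\frac{e^{-\Omega/R}}{\Omega}\Big).$$

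Here $\Omega$ is a frequency cutoff. The first term is the cost of extrapolating the probes up to frequency $\Omega$, and the second is the energy beyond it. The proof is in Appendix C.

## IV. Conclusions

Under LWE, we have found the exact exponents of the sample size and the weight norm for efficiently learning a sigmoid network of fixed width from binary labels. Saturation is harmless for the statistical rate of prediction, but its computational cost has an exponent linear in the width. The optimal power of $d$, and the exact exponents for networks with biases, remain open.

## Appendix A. Proof of Proposition 1 and Theorem 1

*Proof of Proposition 1.* For $0\le t\le n$ we have $t\log t-t+1\le C\log n\,(\sqrt t-1)^2$, as one sees by treating $t\le4$ and $t>4$ separately. Writing $\mathsf D_W=\mathsf D(H_{W^\star},\bar H_W)$, we obtain
$$\mathcal E(\bar H_W)\le C\log n\cdot\mathsf D_W.\tag{6}$$
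Shrinking a longer column to norm $n$, rounding it to the net, and clipping each change a network by at most $C/n$ in $L^1$. By (3) and (6), some $W_0\in\mathcal W$ has
$$\mathcal E(\bar H_{W_0})\le C\log n\,(\mathsf D_U+1/n).$$

Let $\mathcal L_W$ be the likelihood ratio of $\bar H_W$ to $H_{W^\star}$ on the $n'=\lfloor n/2\rfloor$ samples used in step 3. Then $\mathbb E\sqrt{\mathcal L_W}=(1-\mathsf D_W/2)^{n'}$. Markov's inequality and a union bound show that, with probability at least $0.99$,
$$n'\mathsf D_W\le-\log\mathcal L_W+2\log(100|\mathcal W|)\quad\text{for all }W\in\mathcal W.$$

Since $\mathbb E(\log\mathcal L_{W_0})_+\le\mathbb E\mathcal L_{W_0}=1$, we also have $\mathbb E(-\log\mathcal L_{W_0})_+\le n'\mathcal E(\bar H_{W_0})+1$. So, with probability at least $0.99$,
$$-\log\mathcal L_{\hat W}\le-\log\mathcal L_{W_0}\le100\big(n'\mathcal E(\bar H_{W_0})+1\big).$$
Combine these bounds with $\log|\mathcal W|\le C\dim U\cdot\log n$, and apply (6) again. ∎

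*Proof of Theorem 1.* Apply Theorem 4 with $\Omega=R\log n$ if $R\le n^{1/(4m)}$, and with $\Omega=n^{1/(4m)}$ otherwise. In both cases
$$\mathsf D_U\le Cd^{J+1}(\log n)^{4m+2}\rho(n,R).$$
The subspace $U$ is independent of the second half of the data, so Proposition 1 applies. The algorithm examines $n^{O(K)}(d+1)^J$ probes and $n^{O(K^2)}$ networks, so it runs in polynomial time. ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

The proof has two steps.

1. We show that a narrow function with vanishing moments is hard to learn (Lemma 1).
2. We build such a function from $2m$ sigmoid neurons.

**Lemma 1 (Reduction).** *Suppose Assumption 1 holds, and fix $\ell\ge1$. Let $d_0\to\infty$, and let $d>d_0$ and $n\to\infty$ be polynomially bounded in $d_0$. Let $f:\mathbb R^2\to\mathbb R$, which may depend on $d_0$, have efficiently computable periodizations $f_\tau(t,v)=\sum_{j\in\mathbb Z}f(t-j\tau,v)$. Suppose that, uniformly in $v$:*

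*(i) $f(\cdot,v)$ has total variation $O(1)$, and $\sum_j|f(t-j\tau,v)|\le1/2$ for all $t$ and all $\tau\ge1/d_0$;*

*(ii) $\int t^jf(t,v)\,dt=0$ for $0\le j<\ell$, and $d_0^{\ell+1}\int|t|^\ell|f(t,v)|\,dt=o(n^{-1/2})$.*

*Suppose also that $\mu:=\mathbb Ef(x_1,x_d)^2\ge1/n$. Consider the models $\mathbb E[2y-1\mid x]=F(x)=f(u^\top x,x_d)$, where $u$ is a unit vector with last coordinate zero. Then no efficient learner with $n$ samples achieves $\mathbb E(\hat F-F)^2\le\mu/4$ with probability $0.6$ on all of them for all large $d_0$.*

Lemma 1 is proved in Appendix E.

*Proof of Theorem 2.* Let $\gamma_i=i+1$ and $Q(t)=\prod_{i=1}^m(t-\gamma_i)$. For $0<A\le c$, the equation $Q(t)=A$ has $m$ real roots $\gamma_i'\ge1$, with $0<|\gamma_i'-\gamma_i|\le CA$. The polynomials $Q$ and $Q-A$ differ only in their constant terms. Newton's identities therefore give
$$\sum_i(\gamma_i'^{\,j}-\gamma_i^j)=0\quad(0\le j<m),\qquad\sum_i(\gamma_i'^{\,m}-\gamma_i^m)=mA.\tag{7}$$
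Define
$$f_0(t)=\frac1K\sum_{i=1}^m\Big[\psi\big(t/\sqrt{\gamma_i'}\big)-\psi\big(t/\sqrt{\gamma_i}\big)\Big].$$
The mean value theorem gives $|f_0(t)|\le CAe^{-c|t|}$. Let $Y$ have the logistic density $\phi'$. For $j\ge1$, integration by parts gives
$$\int t^{j-1}f_0(t)\,dt=-\frac{2\,\mathbb EY^j}{jK}\sum_i\big(\gamma_i'^{\,j/2}-\gamma_i^{j/2}\big).$$
The odd moments of $Y$ vanish. Together with (7), this shows
$$|f_0(t)|\le CAe^{-c|t|},\qquad\int t^jf_0=0\ \ (0\le j<2m-1),\qquad\Big|\int t^{2m-1}f_0\Big|\ge cA.\tag{8}$$
By the first bound, at least half of the last integral comes from a bounded interval. Cauchy–Schwarz then gives $\int_{|t|\le C}f_0^2\ge cA^2$.

The quantity $n\rho(n,R)$ grows as a positive power of $d$. After decreasing $\epsilon$, we may thus assume that $\epsilon\le1$ and $d^{-\epsilon}\rho(n,R)\ge1/n$. Given $d_0$, set
$$d=\lceil d_0^{(4m+3)/\epsilon}\rceil,\qquad h=\max\{1/R,\ n^{-1/(4m)}\},\qquad A=\frac{d_0^{-2m-1}}{\sqrt{nh^{4m}}}\le d_0^{-2m-1}.$$
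Let $f(t,v)=f_0(t/h)$. Then $F(x)=f_0(u^\top x/h)$ comes from a network (1) with neurons $u/(h\sqrt{\gamma_i'})$ and $-u/(h\sqrt{\gamma_i})$, plus a zero neuron if $K$ is odd. All of them have norm at most $R$.

Condition (i) holds because $f$ has total variation at most $2$ and $\sum_j|f(t-j\tau,v)|\le CAd_0=o(1)$. Condition (ii) holds with $\ell=2m-1$, because
$$d_0^{2m}\int|t|^{2m-1}|f|\le Cd_0^{2m}Ah^{2m}=\frac{C}{d_0\sqrt n}.$$
Finally, for large $d_0$,
$$\mu\ge cA^2h=c\,d_0^{-4m-2}\rho(n,R)\ge8\,d^{-\epsilon}\rho(n,R)\ge 1/n.$$
By (2), a learner with $\mathcal E\le d^{-\epsilon}\rho(n,R)$ would have squared error at most $\mu/4$. This contradicts Lemma 1. ∎

*Proof of Corollary 1.* Part (a) follows from Theorem 2, since $\rho(d^{m-1},d)\ge d^{-1/4}$. For the other parts, fix a small constant $A$ in (7), and take $d=d_0^2$, $h=1/d$ and $n=d^{m-1}$.

For (b), let
$$f(t,v)=\frac1{2m}\sum_i\big[\mathrm{sign}(t-h\gamma_iv)-\mathrm{sign}(t-h\gamma_i'v)\big].$$
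Replace $f$ by zero when $|v|>\log d$. This event has superpolynomially small probability, so the change affects neither the $n$ samples nor the squared error noticeably. The function $f(\cdot,v)$ equals $\pm1/m$ on $m$ disjoint intervals and is zero elsewhere. By (7), its moments of order below $\ell=m-1$ vanish. Moreover,
$$d_0^m\int|t|^{m-1}|f|\le Cd^{-m/2}\log^md=o(n^{-1/2}).$$

For (c), let $\vartheta(t)=(c-|t|)_+$, which is a combination of three ReLUs. Choose $c\le1/2$ so that the translates of $\vartheta$ by the $\gamma_i$ and $\gamma_i'$ have disjoint supports. Then
$$f(t,v):=\psi\Big(\sum_i[\vartheta(t/h-\gamma_i')-\vartheta(t/h-\gamma_i)]\Big)=\sum_i\big[\psi(\vartheta(t/h-\gamma_i'))-\psi(\vartheta(t/h-\gamma_i))\big].$$
The $j$th moment of a translate is a polynomial of degree $j$ in the shift. By (7), the moments of $f$ of order below $\ell=m$ therefore vanish. Moreover, $d_0^{m+1}\int|t|^m|f|\le Cd^{-(m+1)/2}$.

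In both cases $|f|\le1/2$, the support has length $o(1/d_0)$, and $\mu\ge c/d$. Lemma 1 and (2) apply. The last assertion follows by taking $m$ larger than the exponent of a supposed polynomial-time learner. ∎

## Appendix C. Proof of Theorem 4

The proof has three steps.

1. We show that all admissible probes lie close to the output subspace (Lemma 2).
2. We deduce bounds on the moments of any isolated cluster of neurons (Lemma 3).
3. We extrapolate these bounds to high frequencies (Lemma 4), and replace each cluster by neurons in $U$.

The lemmas are proved in Appendix E. Since $\mathsf D\le2$, we may assume $n\ge\max\{d,C\}$. We write $w_k$ for $w_k^\star$.

Call $U$ *$\eta$-stable* if $\|P^\perp g(e,h,p)\|\le\eta$ for all admissible $(e,h)$ and all polynomials $p$ of degree at most $J$ with $\mathbb Ep^2\le1$.

**Lemma 2 (Stability).** *With probability at least $0.99$, the output of Algorithm 2 is $\eta$-stable with $\eta^2=Cd^{J+1}\log^3n/n$.*

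Fix an $\eta$-stable $U$ of dimension $K$. We work in $V=U+\mathrm{span}(W^\star)$, which has dimension at most $2K$, and take $x$ to be standard Gaussian in $V$. Let $\mathbb B$ be the closed unit ball of $V$, and let $L=2K+1$. For an admissible pair $(e,h)$, represent the neurons by
$$\theta_k=\frac{Bw_k}{\sqrt{1+\|Bw_k\|^2}}\in\mathbb B.$$

**Lemma 3 (Isolating a cluster).** *Let $S\subseteq[K]$ satisfy $\|\theta_k\pm\theta_l\|\ge3c_0$ for all $k\in S$ and $l\notin S$. Let $N$ be the set of points of $\mathbb B$ within $2c_0$ of some $\pm\theta_k$ with $k\in S$. If $f$ is odd and smooth on $N$ and vanishes on $N\cap U$, then*
$$\Big|\sum_{k\in S}f(\theta_k)\Big|\le C(K,c_0)\,\eta h^{-2}\|f\|_{C^L(N)}.$$

**Lemma 4 (Extrapolation).** *Let $\zeta_k$ be points of norm at most $10$ in a space of dimension at most $2K$, and let $a_k$ be reals with $\sum_ka_k=0$. Suppose either that there are at most $2m$ points and every $a_k=\pm1$, or that there are at most $m+1$ points. Then for every vector $\xi$,*
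$$\Big|\sum_ka_ke^{i\xi^\top\zeta_k}\Big|\le C(\|\xi\|+\|\xi\|^m)\max_{|\alpha|\le m}\Big|\sum_ka_k\zeta_k^\alpha\Big|.$$

*Proof of Theorem 4.*

**Clusters.** For nonzero neurons, let $r_k=\|w_k\|$ and $u_k=w_k/r_k$, and define
$$h_k=\mathrm{dist}(u_k,U)+1/r_k,\qquad\Delta_{kl}=\min_\pm\|u_k\pm u_l\|+|1/r_k-1/r_l|.$$
Then $\Delta$ satisfies the triangle inequality, and $|h_k-h_l|\le\Delta_{kl}$. Link $k$ and $l$ if $\Delta_{kl}\le\kappa\min\{h_k,h_l\}$, where $\kappa=1/(200K)$. The *clusters* are the connected components. Since $(1+\kappa)^K\le2$,
$$\Delta_{kl}\le h_k/100\ \text{ within a cluster},\qquad\Delta_{kl}\ge\kappa h_k/2\ \text{ between clusters}.\tag{9}$$
Merge the zero neurons and all clusters containing a neuron of norm at most $4$ into one group, the *core*. Every other cluster is a group by itself.

For a group $S$, let $H_S$ be the average of its sigmoids. We will replace its weights by vectors in $U$, obtaining an average $H_S'$ with
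$$\mathsf D(H_S,H_S')\le C\big(\eta^2\Omega^{4m-1}+e^{-\Omega/R}/\Omega\big).\tag{10}$$
Joint convexity of $\mathsf D$ and Lemma 2 then prove the theorem.

The default replacement is $w_k\mapsto Pw_k$. The variables $w_k^\top Px$ and $w_k^\top P^\perp x$ are independent, and $\int|\phi(z+a)-\phi(z)|\,dz=|a|$. Hence
$$\mathbb E|\phi(w_k^\top x)-\phi(w_k^\top Px)|\le\min\Big\{1,\frac{\|P^\perp w_k\|}{\|Pw_k\|}\Big\}\le2h_k.\tag{11}$$

**The core.** If $r_k\le4$, then $h_k\le5/r_k$. So (9) shows that every core neuron has norm at most $5$.

Let $k$ be in the core and $l$ outside it, so that $r_l>4$. If $\|w_k\pm w_l\|\le1$, then $\|w_k\pm w_l\|\ge\Delta_{kl}\ge\kappa/10$. Thus Lemma 3 applies with $h=1$ and a small constant $c_0$, for which $w=\theta/\sqrt{1-\|\theta\|^2}$ is bounded on $N$.

For fixed $x$, apply it to $f(\theta)=\psi(w^\top x)-\psi(w^\top Px)$. This gives $|H_S-H_S'|\le C\eta(1+\|x\|)^L$. Also $H_S'(1-H_S')\ge ce^{-5\|x\|}$. By (3), $\mathsf D(H_S,H_S')\le C\eta^2$.

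**Coordinates for the other clusters.** Let $S$ be another cluster, say with $1\in S$, and put $u=u_1$. We have $r_1>4$ and $1/R\le h_1\le5/4$. If $h_1\le1/\Omega$, then $\Omega\le R$, and (11) gives (10).

Assume now that $h_1>1/\Omega\ge1/n$. Choose an admissible $(e,h)$ with
$$h\le h_1<2h,\qquad\|e-u\|\le\sqrt2\,\mathrm{dist}(u,U)+1/n\le5h.$$
Note that $h\Omega>1/2$. Write any $w$ with $u^\top w\ne0$ as
$$w=\varsigma(u+\delta)/s,\qquad\varsigma=\pm1,\quad\delta\perp u,\quad s>0,$$
and put $\zeta=(\delta/h,\ s^2/h^2)$. For $k\in S$, (9) gives $\|\delta_k\|\le h$ and $1/R\le s_k\le3h$, so $\|\zeta_k\|\le10$.

Let $b=hB^{-1}u$ and $E=(I-uu^\top)B^{-1}$. Then $\|b\|\le1$ and $\|E\|\le1+\|e-u\|/h\le6$. In terms of $\theta=Bw/\sqrt{1+\|Bw\|^2}$,
$$\varsigma=\mathrm{sign}(b^\top\theta),\qquad\zeta(\theta)=\Big(\frac{E\theta}{b^\top\theta},\ \frac{1-\|\theta\|^2}{(b^\top\theta)^2}\Big).$$
For $k\in S$ we have $\|B(u+\delta_k)\|\le\|Be\|+\|u-e\|+\|\delta_k\|\le7h$. Therefore
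$$\theta_k=\varsigma_kB(u+\delta_k)/\beta_k,\qquad\beta_k:=\sqrt{s_k^2+\|B(u+\delta_k)\|^2}\le8h,\tag{12}$$
and $|b^\top\theta_k|=h/\beta_k\ge1/8$. It follows that $\zeta(\theta)$ has bounded $C^L$ norm within distance $1/16$ of $\pm\theta_k$, uniformly in $h$.

Suppose $k\in S$, $l\notin S$ and $\|\theta_l\pm\theta_k\|=\epsilon\le1/16$. Then $\|\zeta_l-\zeta_k\|\le C\epsilon$. So $\|\delta_l-\delta_k\|+|s_l-s_k|\le Ch\sqrt\epsilon$, and hence $\Delta_{kl}\le Ch\sqrt\epsilon$. By (9), $\epsilon\ge c$. Thus Lemma 3 applies to $S$ for every sufficiently small constant $c_0$. We distinguish two cases.

**Case 1: $\mathrm{dist}(u,U)\le1/r_1$.** Here $1/2<hr_1\le2$ and $e^\top u\ge1/2$, so $\lambda:=e^\top Bw_1=hr_1e^\top u\ge1/4$. By (9), every $k\in S$ has $|r_k/r_1-1|\le0.03$ and $\min_\pm\|u_k\pm u\|\le1/200$. Hence $\|Bw_k\|\le15$ and $|e^\top Bw_k|\ge0.9\lambda$. For small $c_0$, the vector $\tilde w=\theta/\sqrt{1-\|\theta\|^2}$ therefore satisfies
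$$\|\tilde w\|\le16,\qquad|e^\top\tilde w|\ge3\lambda/4\qquad\text{on }N.$$

Fix $x$ and write $\tilde x=B^{-1}x=te+x'$, with $x'\perp e$. Let $f(\theta)=\psi(\tilde w^\top\tilde x)-\psi(\tilde w^\top P\tilde x)$. Since $B$ commutes with $P$,
$$f(\theta_k)=\psi(w_k^\top x)-\psi(w_k^\top Px).$$
On $N$, both arguments of $\psi$ are within $16\|x'\|$ of $t\,e^\top\tilde w$. Also $|\psi^{(j)}(z)|\le Ce^{-|z|}$ for $1\le j\le L$. Lemma 3 thus gives
$$|H_S-H_S'|\le C\eta h^{-2}(1+|t|)^Le^{-3\lambda|t|/4+C\|x'\|}.$$
By concavity of $z(1-z)$,
$$H_S'(1-H_S')\ge\phi'(w_1^\top Px)/K\ge ce^{-\lambda|t|-C\|x'\|}.$$
The variable $t=e^\top x/h$ has density at most $h$ and is independent of $x'$. So (3) gives
$$\mathsf D(H_S,H_S')\le C\eta^2h^{-3}\le C\eta^2\Omega^3,$$
which implies (10).

**Case 2: $\mathrm{dist}(u,U)>1/r_1$.** Now $\mathrm{dist}(u,U)>h_1/2$, so $\mathrm{dist}(u_k,U)\ge h/4$ for $k\in S$. By (12), $\|P^\perp\theta_k\|\ge1/32$. For small $c_0$, the set $N$ is therefore disjoint from $U$. Applying Lemma 3 to $\mathrm{sign}(b^\top\theta)\,\zeta(\theta)^\alpha$ gives
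$$\max_{|\alpha|\le m}\Big|\sum_{k\in S}\varsigma_k\zeta_k^\alpha\Big|\le C\eta h^{-2}.\tag{13}$$

If the integer $\sum_{k\in S}\varsigma_k$ is nonzero, then (13) with $\alpha=0$ gives $h^2\le C\eta$. By (11), projection costs at most $Ch\le C\eta^2h^{-3}$, and (10) follows.

Otherwise the signs balance. In this case we replace all the weights in $S$ by zero, so that $H_S'=1/2$. Write $x=zu+x'$ with $x'\perp u$, and let
$$G(z)=\sum_{k\in S}\varsigma_k\,\psi\Big(\frac{z+\delta_k^\top x'}{s_k}\Big).$$
This function decays exponentially in $z$. By (3), $\mathsf D(H_S,H_S')\le\mathbb E_{x'}\int G(z)^2dz$.

The logistic density has Fourier transform
$$\int\phi'(z)e^{i\omega z}dz=\Lambda(\omega^2),\qquad\Lambda(v)=\frac{\pi\sqrt v}{\sinh(\pi\sqrt v)}=\prod_{j\ge1}\Big(1+\frac v{j^2}\Big)^{-1}.\tag{14}$$
So $G'$ has Fourier transform $2\Phi$, where
$$\Phi(\omega)=\sum_{k\in S}\varsigma_k\,e^{-i\omega\delta_k^\top x'}\Lambda(s_k^2\omega^2).$$
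Plancherel's identity gives $\int G^2=\frac2\pi\int|\Phi(\omega)|^2\omega^{-2}d\omega$. Since $s_k\ge1/R$, we have $|\Phi(\omega)|\le Ce^{-|\omega|/R}$. The range $|\omega|>\Omega$ therefore contributes at most $Ce^{-\Omega/R}/\Omega$.

For the remaining range, extend $\Lambda$ from $[0,\infty)$ to a Schwartz function on $\mathbb R$. Then $\Lambda(v)=\int\hat\Lambda(\sigma)e^{i\sigma v}d\sigma$ for $v\ge0$, with $\hat\Lambda$ Schwartz. Hence
$$\Phi(\omega)=\int\hat\Lambda(\sigma)\sum_{k\in S}\varsigma_ke^{i\xi^\top\zeta_k}\,d\sigma,\qquad\xi=(-\omega hx',\ \sigma\omega^2h^2).$$
The balanced cluster has at most $2m$ neurons. Lemma 4 and (13) give
$$|\Phi(\omega)|\le C\eta h^{-2}(1+\|x'\|)^m\big(|\omega h|+|\omega h|^{2m}\big).$$
Using $h\Omega>1/2$ and $h\le1$, we conclude that
$$\mathbb E_{x'}\int_{|\omega|\le\Omega}\frac{|\Phi(\omega)|^2}{\omega^2}\,d\omega\le C\eta^2h^{-4}\big(h^2\Omega+h^{4m}\Omega^{4m-1}\big)\le C\eta^2\Omega^{4m-1}.$$
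This proves (10) in the last case. ∎

## Appendix D. Proof of Theorem 3

Throughout this appendix, $m=K-1$.

*Lower bound.* Let
$$f_0(t)=A\sum_{i=1}^K(-1)^i\binom{K-1}{i-1}\psi(t/\sqrt i).$$
These finite-difference coefficients annihilate $i^j$ for $0\le j<m$, but not for $j=m$. The moment computation in Appendix B therefore gives (8). For small $A$ the output weights have $\ell_1$ norm at most one. The rest of the proof of Theorem 2 is unchanged, and it already bounds the squared error.

*Upper bound.* Replace each label by a fair coin with probability $1/2$. This halves $F$, so we may assume $\sum_k|a_k|\le1/2$. On this class, $\mathsf D$ is equivalent to the squared $L^2$ distance. Add a $1/n$-net of the output weights to $\mathcal W$. Proposition 1 and Lemma 2 hold with the same proofs. So does Lemma 3, for the sum $\sum_{k\in S}a_kf(\theta_k)$, because Lemma 5 allows arbitrary real coefficients.

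In Appendix C, we now bound the squared $L^2$ error of $F_S=\sum_{k\in S}a_k\psi(w_k^\top x)$ and combine the groups by the triangle inequality. The bound (11) and the pointwise bounds for the core and for Case 1 apply as before.

In Case 2, (13) holds with coefficients $\varsigma_ka_k$. In particular, $\bar a=\sum_{k\in S}\varsigma_ka_k$ satisfies $|\bar a|\le C\eta h^{-2}$. Replace the cluster by the single neuron $\bar a\,\psi(w_1^\top Px)$, which preserves the $\ell_1$ constraint. The error has two parts.

* By (11), the squared distance from this neuron to $\bar a\,\psi(w_1^\top x)$ is at most $C\bar a^2h\le C\eta^2h^{-3}$.
* The difference $F_S-\bar a\,\psi(w_1^\top x)$ has signed coefficients that sum to zero, sit on at most $m+1$ points, and still satisfy (13). The Fourier argument applies with the second alternative of Lemma 4.

This gives (10), and the proof of Theorem 1 completes the argument. ∎

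## Appendix E. Proof of Auxiliary Lemmas

### A. Proof of Lemma 1

Fix a smooth probability density supported in $[1,2]$. Convert each pair $(a,b)\in\mathbb Z_q^{d_0}\times\mathbb Z_q$ into a labeled example as follows.

1. Draw a period $\tau$ such that $d_0\tau$ has this density. Put $\lambda=1/(\tau\sqrt{d_0})\ge\sqrt{d_0}/2$.
2. For $i\le d_0$, draw $x_i\sim\mathcal N(0,1)$ conditioned on $\lfloor q\lambda x_i\rfloor\equiv a_i\pmod q$, by rejection sampling. Draw the other coordinates independently from $\mathcal N(0,1)$.
3. Draw $y$ such that $2y-1$ has mean $f_\tau(\tau b/q,\,x_d)$. Output $(x,y)$ and discard $\tau$.

We convert $n+n^3$ pairs. Choose $c_0$ in Assumption 1 so large that this many pairs are available and $n^3d_0^2/q\to0$.

For standard Gaussian $x_i$, Poisson summation shows that $\lambda x_i\bmod1$ has density
$$\sum_je^{-2\pi^2j^2\lambda^2}e^{2\pi ijt}=1+O(e^{-d_0}).$$
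So the rejection sampling takes polynomial time. Moreover, up to total variation $O(d_0e^{-d_0})$ per sample, we may regard $x$ as standard Gaussian and independent of $\tau$, with $a_i=\lfloor q\lambda x_i\rfloor\bmod q$.

*Uniform pairs.* Averaging over $b$ gives a Riemann sum for $\tau^{-1}\int f(t,x_d)\,dt=0$. By (i), its error is $O(1/q)$. So, up to total variation $o(1)$ in all, the labels are fair coins independent of the inputs.

*LWE pairs.* Let $u=(s/\sqrt{d_0},0,\dots,0)$ and $z=u^\top x$. Then $b\equiv q\lambda\sqrt{d_0}\,z+O(d_0^2)\pmod q$, and so
$$\tau b/q\equiv z+O(\tau d_0^2/q)\pmod\tau.$$
The variable $z\bmod\tau$ has density $O(1/\tau)$, and $f_\tau$ has variation $O(1)$ per period. Replacing $\tau b/q$ by $z$ thus costs $O(d_0^2/q)$ in total variation per sample. After this replacement,
$$\mathbb E[2y-1\mid x]=\mathbb E_\tau f_\tau(z,x_d)=F(x)+\Xi(x),\qquad\Xi(x)=\sum_{j\ne0}\int f(t,x_d)\,\pi_j(z-t)\,dt,$$
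where $\pi_j$ is the density of $j\tau$.

We have $\|\pi_j^{(\ell)}\|_\infty=O((d_0/|j|)^{\ell+1})$. Expand $\pi_j(z-t)$ in $t$ about zero. By (ii), the Taylor polynomial of degree $\ell-1$ integrates to zero against $f$. The remainders are summable in $j$ because $\ell\ge1$, and
$$\|\Xi\|_\infty=O\Big(d_0^{\ell+1}\sup_v\int|t|^\ell|f(t,v)|\,dt\Big)=o(n^{-1/2}).$$
Both $F$ and $F+\Xi$ take values in $[-1/2,1/2]$. So the Kullback–Leibler divergence between $n$ samples from these two models is $O(n\|\Xi\|_\infty^2)=o(1)$.

*The distinguisher.* Run the learner on the first $n$ examples. Compute the average of $(2y-1)\hat F(x)$ over the other $n^3$, and answer "LWE" if it exceeds $1/(6n)$. Given $\hat F$, this average has standard deviation at most $n^{-3/2}$.

For fair coins its mean is zero, so the test accepts uniform pairs with probability $o(1)$. For LWE pairs, the learner succeeds with probability at least $0.6-o(1)$. In that event, Cauchy–Schwarz gives
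$$\mathbb E[\hat F(F+\Xi)]\ge\mu/2-\tfrac32\sqrt\mu\,\|\Xi\|_\infty\ge\mu/3\ge1/(3n).$$
The advantage is at least $0.6-o(1)$, contradicting Assumption 1. ∎

### B. Proof of Lemma 2

For any integrable $\varphi$, a change of variables gives
$$\mathbb E\big[\varphi(\tilde x)e^{(\|x\|^2-\|\tilde x\|^2)/2}\big]=h\,\mathbb E\varphi(x).$$
Gaussian integration by parts then yields
$$\mathbb EZ=h^2B^{-1}\mathbb E\big[F(Bx)(xp-\nabla p)\big]=g(e,h,p).$$
The exponential factor in (5) is at most one, and $\|hB^{-1}\|\le1$. For an orthonormal Hermite polynomial $p$ of degree at most $J$, it follows that
$$\mathbb E\|Z\|^2\le\mathbb E\|xp-\nabla p\|^2\le d+J.$$

Each round uses at most $n^C$ probes, chosen independently of its batch. By the median-of-means bound and a union bound, with probability at least $0.99$ every estimate has error at most $\eta_0$, where
$$\eta_0^2=C(d+J)\log^2n/n.$$
We work on this event.

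Let $g_t$ be the probe estimated by $\hat g_t$, and let $A_t=[g_0,\dots,g_{t-1}]$. This matrix has rank at most $K$, and its estimate is within $\sqrt T\eta_0$ in spectral norm. So the $(K+1)$st singular value of the estimate is at most $\sqrt T\eta_0$. Writing $P_t$ for the projection onto $U_t$, we get $\|P_t^\perp A_t\|\le2\sqrt T\eta_0$.

Let $M_t=\eta_0^2I+A_tA_t^\top$. Since $\|g_t\|^2\le d+J\le n\eta_0^2$,
$$\prod_{t<T}\big(1+g_t^\top M_t^{-1}g_t\big)=\frac{\det M_T}{\det M_0}\le(1+Tn)^K<2^T.$$
Some round therefore has $g_t^\top M_t^{-1}g_t\le1$. In that round $g_tg_t^\top\preceq M_t$, so $\|P_t^\perp g_t\|\le(2\sqrt T+1)\eta_0$.

By the selection rules, every admissible Hermite probe of the output subspace is then within $(2\sqrt T+3)\eta_0$ of it. The probe is linear in $p$. Passing to a general $p$ with $\mathbb Ep^2\le1$ costs a factor of at most $(d+1)^{J/2}$, by Cauchy–Schwarz. ∎

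### C. Proof of Lemma 3

For $w\in V$ and $\theta=w/\sqrt{1+\|w\|^2}$, define
$$\Gamma_p(\theta)=\sqrt{1+\|w\|^2}\ \mathbb E[\psi'(w^\top x)p(x)].$$
The following lemma is proved in the next subsection.

**Lemma 5.** *There are $J$ and $C$, depending only on $K$, with the following property. Let $\dim V\le2K$. For all $\theta_1,\dots,\theta_K$ in the interior of $\mathbb B$, all reals $a_k$, and every even $f\in C^\infty(\mathbb B)$,*
$$\Big|\sum_ka_kf(\theta_k)\Big|\le C\|f\|_{C^{2K}(\mathbb B)}\max_{\deg p\le J,\ \mathbb Ep^2\le1}\Big|\sum_ka_k\Gamma_p(\theta_k)\Big|.$$

Since $e\in U$, we have $P^\perp B=P^\perp$. By (4) and stability, every unit vector $v\in V\cap U^\perp$ satisfies
$$\Big|\sum_k(v^\top\theta_k)\Gamma_p(\theta_k)\Big|\le K\eta h^{-2}\tag{15}$$
for all $p$ as in Lemma 5.

Choose an even smooth cutoff supported in the relative interior of $N$, equal to one at $\pm\theta_k$ for $k\in S$, and with $C^L$ norm at most $C(K,c_0)$. Multiplying $f$ by it gives an odd function $\tilde f\in C^\infty(\mathbb B)$. This function vanishes on $U$, and $\sum_{k\le K}\tilde f(\theta_k)=\sum_{k\in S}f(\theta_k)$.

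For an orthonormal basis $(v_j)$ of $V\cap U^\perp$,
$$\tilde f(\theta)=\sum_j(v_j^\top\theta)f_j(\theta),\qquad f_j(\theta)=\int_0^1\partial_{v_j}\tilde f(P\theta+tP^\perp\theta)\,dt.$$
Each $f_j$ is even, and $\|f_j\|_{C^{2K}}\le C\|\tilde f\|_{C^L}$. Apply Lemma 5 to $f_j$ with $a_k=v_j^\top\theta_k$, use (15), and sum over $j$. ∎

### D. Proof of Lemma 5

*Interpolation.* Given $j$ points of $\mathbb B$, every smooth $f$ agrees at these points with a polynomial of degree below $j$ whose coefficients are at most $C\|f\|_{C^{j-1}}$. To see this by induction, write
$$f(\theta)=f(\theta_1)+\sum_i(\theta-\theta_1)_i\int_0^1\partial_if(\theta_1+t(\theta-\theta_1))\,dt,$$
and interpolate the integrals at the other $j-1$ points.

Let $\nu=\sum_ka_k(\delta_{\theta_k}+\delta_{-\theta_k})$, where $\delta$ here denotes a point mass. Then for every smooth $f$,
$$|\nu(f)|\le C\|f\|_{C^{2K}}M(\nu),\qquad M(\nu)=\max_{|\alpha|<2K}|\nu(\theta^\alpha)|.\tag{16}$$
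It suffices to bound $M(\nu)$ by $C\max_p|\nu(\Gamma_p)|$.

*Smoothness up to the boundary.* For a Schwartz function $\varphi$ on $V$, let
$$\mathcal I\varphi(\theta)=\int_{\mathbb R}\Lambda\big((1-\|\theta\|^2)t^2\big)\,\varphi(t\theta)\,dt.$$
The first factor and its derivatives decay exponentially in $t$ when $\|\theta\|\le3/4$. The second factor and its derivatives decay rapidly when $\|\theta\|\ge1/2$. All derivatives of both factors grow at most polynomially in $t$. So $\mathcal I$ maps the Schwartz space continuously into $C^\infty(\mathbb B)$.

By (14), $\psi'(z)=\frac1\pi\int\Lambda(\omega^2)e^{i\omega z}d\omega$. For the Hermite polynomial $p=\mathrm{He}_\alpha$, the substitution $\omega=t/\sqrt{1+\|w\|^2}$ gives
$$\Gamma_p=\frac{i^{|\alpha|}}{\pi}\,\mathcal I\varphi_\alpha,\qquad\varphi_\alpha(\xi)=\xi^\alpha e^{-\|\xi\|^2/2}.$$

*Compactness.* Suppose no $J$ and $C$ work in some fixed dimension. Then there are measures $\nu_j$ of the above form with $M(\nu_j)=1$ and $\nu_j(\Gamma_p)\to0$ for every $p$. By (16), along a subsequence the atoms converge and $\nu_j$ converges weak-$*$ in the dual of $C^{2K}(\mathbb B)$.

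The limit $\nu$ is an even distribution with finite support, and $M(\nu)=1$. It is therefore a nonzero finite combination of derivatives at points of $\mathbb B$. The functions $\varphi_\alpha$ span a dense subspace of the Schwartz space, so $\nu(\mathcal I\varphi)=0$ for every $\varphi$. We show that this forces $\nu=0$.

*Away from the origin.* Take $\varphi(\xi)=\varphi_1(\xi/\|\xi\|)\varphi_2(\|\xi\|)$, with $\varphi_1$ smooth and even and $\varphi_2\in C_c^\infty(0,\infty)$. In the coordinates $\bar\theta=\theta/\|\theta\|$ and $\sigma=\|\theta\|^{-2}-1$,
$$\mathcal I\varphi(\theta)=\frac{2\varphi_1(\bar\theta)}{\|\theta\|}\int_0^\infty\Lambda(\sigma r^2)\varphi_2(r)\,dr.$$
This function vanishes to infinite order at the origin. So it is annihilated by the part $\nu'$ of $\nu$ supported away from the origin. Since $\varphi_2$ is arbitrary, $\nu'$ annihilates $\|\theta\|^{-1}\varphi_1(\bar\theta)\Lambda(\sigma v)$ for every $v>0$.

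The product formula in (14) shows that every Taylor coefficient of $\Lambda$ is nonzero. Differentiating at $v=0$, we find that $\nu'$ annihilates $\|\theta\|^{-1}\varphi_1(\bar\theta)\sigma^j$ for all $j\ge0$. The same holds for odd $\varphi_1$, because $\nu'$ is even. Linear combinations of these functions can match any finite set of derivatives at finitely many nonzero points. Hence $\nu'=0$.

*At the origin.* Now $\nu(f)=\sum_\alpha c_\alpha\partial^\alpha f(0)$, with only even orders present. Choose $\alpha$ of maximal order with $c_\alpha\ne0$. We have $\mathcal I\varphi_\alpha=\theta^\alpha b_\alpha(\theta)$, where $b_\alpha$ is smooth and $b_\alpha(0)=\int t^{|\alpha|}\Lambda(t^2)\,dt>0$. Thus
$$\nu(\mathcal I\varphi_\alpha)=\alpha!\,c_\alpha b_\alpha(0)\ne0,$$
a contradiction. ∎

### E. Proof of Lemma 4

We may assume $\xi\ne0$. Let $z_k=\xi^\top\zeta_k/\|\xi\|$ and $\Psi(t)=\sum_ka_k\mathbf 1\{z_k>t\}$. Since $\sum_ka_k=0$, the function $\Psi$ is supported in $[-10,10]$, and $\sum_ka_kf(z_k)=\int\Psi f'$ for every smooth $f$. Let $M$ be the maximum in the statement. Taking $f$ to be a monomial gives
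$$\Big|\int\Psi(t)\,t^j\,dt\Big|\le CM\qquad(0\le j<m).$$

The function $\Psi$ changes sign at most $m-1$ times. Under the first alternative, it is integer valued with total variation at most $2m$, and each run of one sign uses variation at least $2$. Under the second, it has at most $m$ nonzero steps. So there are points $t_1,\dots,t_l\in[-10,10]$, with $l\le m-1$, such that $\Psi\Pi$ has constant sign, where $\Pi(t)=\prod_j(t-t_j)$.

Take $f(t)=e^{i\|\xi\|t}$. Newton's interpolation formula gives $f'=Q+r\Pi$, where $Q$ is a polynomial of degree below $l$ (zero if $l=0$). The Newton coefficients of $Q$ and the values $r(t)$ are divided differences of $f'$ of order at most $m-1$. They are therefore bounded by $\|\xi\|+\|\xi\|^m$. Because $\Psi\Pi$ has constant sign,
$$\Big|\int\Psi f'\Big|\le\Big|\int\Psi Q\Big|+\|r\|_\infty\Big|\int\Psi\Pi\Big|\le CM(\|\xi\|+\|\xi\|^m).\qquad∎$$

## References

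[1] H. Fu, Y. Chi and Y. Liang, "Guaranteed recovery of one-hidden-layer neural networks via cross entropy," *IEEE Trans. Signal Process.*, 2020. arXiv:1802.06463.

[2] K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon, "Recovery guarantees for one-hidden-layer neural networks," *ICML*, 2017.

[3] Y. Sun, S. Ioannidis and A. Montanari, "Learning mixtures of linear classifiers," *ICML*, 2014.

[4] A. Chen, A. De and A. Vijayaraghavan, "Algorithms for learning a mixture of linear classifiers," *ALT*, 2022.

[5] S. Chen, Z. Dou, S. Goel, A. Klivans and R. Meka, "Learning narrow one-hidden-layer ReLU networks," *COLT*, 2023.

[6] I. Diakonikolas and D. Kane, "Efficiently learning one-hidden-layer ReLU networks via Schur polynomials," *COLT*, 2024.

[7] I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis, "Learning positive linear combinations of ReLUs in fully polynomial time," arXiv:2610.32940, 2026.

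[8] Z. Zheng, "Polynomial learning of positive ReLU networks under Gaussian inputs," arXiv:2610.25116, 2026.

[9] I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis, "Robust learning of multi-index models via iterative subspace approximation," arXiv:2502.09525, 2025.

[10] A. Damian, J. Lee and J. Bruna, "The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models," arXiv:2506.05500, 2025.

[11] S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans, "Superpolynomial lower bounds for learning one-layer neural networks using gradient descent," *ICML*, 2020.

[12] I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis, "Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks," *COLT*, 2020.

[13] I. Diakonikolas, D. Kane and Y. Sun, "SQ lower bounds for learning mixtures of linear classifiers," arXiv:2310.11876, 2023.

[14] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," *STOC*, 2021.

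[15] A. Gupte, N. Vafa and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," *FOCS*, 2022.

[16] M. J. Song, I. Zadik and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[17] S. Li, I. Zadik and M. Zampetakis, "On the hardness of learning one hidden layer neural networks," arXiv:2410.03477, 2024.

[18] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," *COLT*, 2021.

[19] S. Chen, A. Gollakota, A. Klivans and R. Meka, "Hardness of noise-free learning for two-hidden-layer neural networks," *NeurIPS*, 2022.

[20] I. Diakonikolas, D. Kane and L. Ren, "Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals," *ICML*, 2023.

[21] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

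[22] D. Micciancio, "On the hardness of learning with errors with binary secrets," *Theory of Computing*, 2018.

[23] I. Diakonikolas, D. Kane and A. Stewart, "Learning geometric concepts with nasty noise," *STOC*, 2018.

[24] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[25] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, 2018.

[26] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[27] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 1991.
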